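\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\nov}{\mathrm{nov}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Reversible Hidden Markov Models\\ without Separation in Polynomial Time}
\author{Claude}
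\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixture models in which the labels of successive samples follow a hidden Markov chain on $k$ states. For a general chain, learning such a model is as hard as learning parities with noise, and known efficient algorithms assume that the model is well conditioned. We show that no such assumption is needed when the chain is \emph{reversible}. From ordinary samples of the output process, our algorithm learns the law of $T$ consecutive observations to total variation error $\eps$, in time polynomial in $k$, $T$, $1/\eps$ and the alphabet size. The same holds when the states emit identity covariance Gaussians in $\R^d$ with arbitrary means, in time $\poly(k,d,T,1/\eps)$. In that setting we can also cluster the hidden states whenever they are determined, with small enough error, by the observed history. Previously, polynomial time without separation was known when the labels are independent. Our methods further show that every low-rank distribution on sequences can be learned from pairs of completions of a common random prefix, a task for which adaptive conditional queries were previously used. The main tool is a least squares filter which certifies its own accuracy, and which, when it fails, yields a bounded statistic of the data that detects a missing direction of the hidden state.
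\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) is a mixture model with memory. It has $k$ component distributions $\mathcal D_1,\dots,\mathcal D_k$ and a stationary Markov chain $(s_t)$ on $[k]$, with transition matrix $M$ and marginal $\pi$. At time $t$ we observe a sample $x_t\sim\mathcal D_{s_t}$, but not the label $s_t$. The model is \emph{reversible} if it satisfies detailed balance,
\[
\pi_sM_{ss'}=\pi_{s'}M_{s's}\qquad\text{for all }s,s'.
\]
Equivalently, the label performs a random walk on a weighted undirected graph. This is the standard assumption for a physical system in equilibrium, such as a molecule moving between conformations \cite{NWPP13}.

Two familiar problems are special cases. If the labels are independent, we have an ordinary mixture model. If the label never changes, we have a mixture of i.i.d.\ sequences, as in topic modeling \cite{RSS14}. For ordinary mixtures of spherical Gaussians, structural assumptions have recently been removed one after another. Li and Liu \cite{LL22} showed how to use moments of growing degree without writing them down, and clustered in polynomial time at separation $\log^{1/2+c}k$. Later work \cite{DK24,TH26} arrived at polynomial time density estimation with no separation at all.

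Much less is known once the labels have memory. Efficient algorithms assume that the emission distributions are robustly linearly independent \cite{MR06,HKZ12}, or that this becomes true for short blocks of observations \cite{HGKD16,SKLV17}. Such conditions easily fail for reversible models. Two vertices of a labeled graph may look alike until the walk has traveled a distance proportional to $k$, and there are exponentially many observation sequences of that length.

\paragraph{The noisy parity barrier}
For general chains some assumption is unavoidable. A chain with $O(m)$ states can emit $m$ random bits, then a noisy parity of a secret subset of them, and start over. Learning this model solves the problem of learning parities with noise \cite{KMR94,MR06}. Even predicting the next symbol appears to take superpolynomial time \cite{SKLV18}. Algorithms which handle all HMMs therefore use a stronger oracle, which continues any prefix chosen by the learner \cite{LM25}.

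The parity chain, however, always runs in one direction. This raises the following question.
\begin{quote}
\emph{Is detailed balance alone enough to make hidden Markov models learnable in polynomial time?}
\end{quote}

\subsection{Our Results}

We show that it is.

\begin{theorem}[informal, see Theorem \ref{thm:finite}, Corollary \ref{cor:predict}]
For every reversible HMM with $k$ states over a finite alphabet $\Sigma$, the law of $T$ consecutive observations can be learned to total variation error $\eps$ from ordinary samples, in time $\poly(k,|\Sigma|,T,1/\eps)$.
\end{theorem}

There is no dependence on singular values, on the smallest stationary probability, or on the mixing time. The chain may be reducible, so mixtures of reversible HMMs are included. As a consequence, we can predict the next symbol to within $\eps$ of the optimal predictor, which knows the parameters and the infinite past, in time $\poly(k,|\Sigma|,1/\eps)$. To our knowledge, the best previous bound for arbitrary reversible models was the bound $|\Sigma|^{O(\log k/\eps^2)}$ for all HMMs \cite{SKLV18}.

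Our second result concerns the components studied by Li and Liu. Here the observations are high dimensional, and rounding them gives an alphabet of exponential size.

\begin{theorem}[informal, see Theorem \ref{thm:gauss}, Corollary \ref{cor:cluster}]
The same guarantee holds in time $\poly(k,d,T,1/\eps)$ when state $s$ emits $\cN(\mu_s,I_d)$, for arbitrary means $\mu_s$. Moreover, if the current state can be inferred from the last $T$ observations with error much smaller than $\min_s\pi_s$, then we can efficiently test whether two sequences end in the same state.
\end{theorem}

The clustering statement allows different states to have equal means, as long as their contexts tell them apart. Both theorems follow from one algorithm, which also applies without reversibility if the data come in pairs.

\begin{theorem}[informal, see Theorem \ref{thm:pairs}]
Every distribution of rank $k$ on $\Sigma^T$, and in particular every HMM, can be learned in time $\poly(k,|\Sigma|,T,1/\eps)$ from pairs of independent completions of a common random prefix.
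\end{theorem}

This strengthens the theorem of Liu and Moitra \cite{LM25}. Our learner does not choose the prefixes, and does not need to see them. All of our algorithms are improper: they output a distribution that can be sampled and evaluated efficiently, but it need not be an HMM. The polynomials are large, and we have not tried to optimize them.

\subsection{Our Techniques}

\subsubsection{From moment matrices to reflections}

The algorithm of \cite{LL22} rests on the fact that the degree $2t$ moment tensor of a mixture flattens to the Gram matrix $\sum_s\pi_s\mu_s^{\otimes t}(\mu_s^{\otimes t})^\top$. Nothing cancels in a Gram matrix. A direction which looks small in it is small, and can be discarded before moving to the next degree.

A reversible chain has the same property. Given $s_0$, the past and the time-reversed future are independent and identically distributed. For a bounded function $\psi$ of the past, which we call a \emph{test}, let $h_\psi(s)=\E[\psi\mid s_0=s]$. Then
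\[
\E\big[\psi(x_{-t},\dots,x_{-1})\,\psi'(x_t,\dots,x_1)\big]=\sum_s\pi_s\,h_\psi(s)\,h_{\psi'}(s).
\]
We never see the vectors $h_\psi\in\R^k$, but we can measure their lengths and angles.

We cannot simply repeat the iterated projections of \cite{LL22}. Those are stable because they are orthogonal with respect to a fixed reference distribution, relative to which all likelihood ratios are polynomially bounded. For a long sequence, the likelihood ratio to any product distribution can be exponential. The natural reference is the distribution we are trying to learn, and using our current estimate in its place threatens to multiply the error at every time step.

\paragraph{A filter which certifies itself}
We keep a short list of tests. Given a word $w$, we try to express the posterior of the hidden state after each prefix of $w$ as a combination of the vectors $h_\psi$. We solve for all the prefixes at once, in one regularized least squares problem which penalizes violations of Bayes' rule. Its objective involves only inner products, so we can compute it. The solution predicts the next symbol, and this defines a model distribution $Q$. If the optimal value is small for most $w\sim Q$, then the errors add up only linearly, and $Q$ is close to the truth.

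\paragraph{Learning from failure}
If the optimal value is often large, then the optimality conditions provide dual vectors. These are nearly orthogonal to all the current $h_\psi$, but they correlate with the true posteriors. They depend on symbols that come \emph{after} the state in question, so they are not yet tests. We turn them into tests by sampling the missing symbols from $Q$. The filter divides by the probabilities of $Q$, and the sampling multiplies by the same probabilities. The two cancel exactly, \emph{however inaccurate $Q$ is}. This is why errors do not compound. Each new test doubles a determinant, so few tests are ever needed.

\subsubsection{Gaussian emissions}

We read each Gaussian observation one coordinate at a time. To reflect in the middle of an observation, we need two independent emissions from the same hidden state. One sample from $\cN(\mu,I)$ can be split into several independent samples, but these have larger variance. We recover the lost information through the inequality
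\[
\norm{\nu*\cN(0,I)}_1^2\le k^3\,\norm{\nu}_1\,\norm{\nu*\cN(0,2I)}_1 ,
\]
which holds for every signed measure $\nu$ with $k$ atoms, in any dimension and at any diameter. Combined with the filter, it lets us \emph{clone} a sample: we turn it into a weighted pair which, in expectation, behaves like two independent samples from its component.

\subsection{Related work}

Regev and Vijayaraghavan \cite{RV17} identified $\sqrt{\log k}$ as the separation at which the parameters of a spherical mixture can be learned from polynomially many samples. Li and Liu \cite{LL22} nearly reached it in polynomial time. Diakonikolas and Kane \cite{DK24} generalized their implicit moment method. They reached the optimal separation when all distances are comparable, and obtained density estimation for means in a ball of radius $O(\sqrt{\log k})$. Do Ngoc Tuan and Dao Quang Hiep \cite{TH26} recently gave polynomial time density estimation for unbounded means. Thus the case $T=1$ of Theorem \ref{thm:gauss} is due to them. Our proof does not use their result.

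Spectral algorithms for HMMs go back to \cite{MR06,HKZ12}. Overcomplete models were treated under genericity or structural conditions in \cite{HGKD16,SKLV17}. Describing a hidden state through the outcomes of tests is the idea behind observable operator models and predictive state representations \cite{Jae00,LSS01}. The positivity that we use is known in statistical mechanics as reflection positivity \cite{FILS78}.

The closest algorithms to ours work in query models. Kakade, Krishnamurthy, Mahajan and Zhang \cite{KKMZ23} learned HMMs from conditional samples under a fidelity assumption. Liu and Moitra \cite{LM25} removed that assumption using barycentric spanners and projections in relative entropy. For models of low logit rank, Golowich, Liu and Shetty \cite{GLS25} control errors with a convex program over a whole sequence of coefficient vectors, together with a determinant potential. We use both of these devices. The potential is standard in linear bandits \cite{APS11}, and adding a test after each failure goes back to Angluin \cite{Ang87}. What is new here is a way to construct the next test without any queries.

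Temporal correlations also bypass the parity barrier in other problems, such as learning DNFs from random walks \cite{BMOS05} and Markov random fields from Glauber dynamics \cite{GMM25}. In those problems the state of the chain is observed.

\section{Formal Problem Setup and Our Results}

We count arithmetic operations on real numbers. ``With high probability'' means with probability at least $1-\delta$, for an arbitrarily small constant $\delta>0$. The learner is given an upper bound $k$ on the number of states.

\begin{definition}
A \emph{reversible HMM} consists of a stationary Markov chain $(s_t)_{t\in\mathbb Z}$ on $[k]$ satisfying detailed balance, and observations $x_t\sim\mathcal D_{s_t}$ which are independent given the chain. We write $P_T$ for the law of $(x_1,\dots,x_T)$. A \emph{window} is an independent draw of $(x_{-T},\dots,x_T)$.
\end{definition}

If the chain mixes in polynomial time, then nearly independent windows can be cut from a single trajectory of polynomial length.

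\subsection{Finite Alphabets}

\begin{theorem}\label{thm:finite}
There is an algorithm which, given $\poly(k,|\Sigma|,T,1/\eps)$ windows of a reversible HMM over a finite alphabet $\Sigma$, runs in $\poly(k,|\Sigma|,T,1/\eps)$ time and with high probability outputs a distribution $Q$ on $\Sigma^T$ with $\TV(P_T,Q)\le\eps$. The probabilities $Q(x_{t+1}\mid x_1,\dots,x_t)$ can be computed in polynomial time.
\end{theorem}

\begin{corollary}\label{cor:predict}
Take $T=\lceil 2\log (2k)/\eps^2\rceil$. In $\poly(k,|\Sigma|,1/\eps)$ time we can find, with high probability, a model $Q$ such that
\[
\E\,\TV\big(\Pr[x_T\in\cdot\mid x_t,\ t<T],\ Q(\cdot\mid x_1,\dots,x_{T-1})\big)\le\eps .
\]
\end{corollary}

A distribution $P$ on $\Sigma^T$ has \emph{rank} at most $k$ if for every $t$ the matrix $(P(uw))_{u\in\Sigma^t,\,w\in\Sigma^{T-t}}$ has rank at most $k$. A \emph{pair of completions at time $t$} is obtained by drawing a prefix $u\in\Sigma^t$ from $P$ and revealing two independent samples from $P(\cdot\mid u)$.

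\begin{theorem}\label{thm:pairs}
Let $P$ have rank at most $k$. Given $\poly(k,|\Sigma|,T,1/\eps)$ independent pairs of completions at each time $0\le t<T$, we can in polynomial time, with high probability, output a distribution $Q$ with $\TV(P,Q)\le\eps$ which can be sampled and evaluated in polynomial time.
\end{theorem}

\subsection{Gaussian Emissions}

\begin{theorem}\label{thm:gauss}
Consider a reversible HMM with $\mathcal D_s=\cN(\mu_s,I)$, where $\mu_1,\dots,\mu_k\in\R^d$ are arbitrary. There is an algorithm which uses $\poly(k,d,T,1/\eps)$ windows and time, and with high probability outputs a distribution on $(\R^d)^T$ within total variation distance $\eps$ of $P_T$. This distribution can be sampled, and its density evaluated, in polynomial time.
\end{theorem}

\begin{corollary}\label{cor:cluster}
Assume in addition that $\pi_s\ge\pi_{\min}$ for all $s$, where $\pi_{\min}$ is given, and that some unknown function of $x_1,\dots,x_T$ equals $s_T$ with probability at least $1-\alpha$. With $\poly(k,d,T,1/\eps,1/\pi_{\min})$ windows and time, we can with high probability construct an efficient procedure with the following guarantee. Given two independent samples from $P_T$, it decides whether their last hidden states are equal, with error probability at most $32\alpha/\pi_{\min}+\eps$.
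\end{corollary}

\begin{remark}
If the means are $\Delta$-separated, then $\alpha\le ke^{-\Delta^2/8}$ already for $T=1$. So Corollary \ref{cor:cluster} includes a same-cluster test, as in \cite{LL22}, at separation $O(\sqrt{\log(k/\pi_{\min})})$.
\end{remark}

\subsection{Organization}

Section \ref{sec:prelim} sets up a framework common to all three theorems.

\paragraph{Main algorithm:} Section \ref{sec:filter} defines the filter and Section \ref{sec:tests} constructs new tests. Section \ref{sec:main} combines them and proves the results for finite alphabets.

\paragraph{Gaussian emissions:} Section \ref{sec:ineq} proves the smoothing inequality and Section \ref{sec:clone} uses it to clone samples. Section \ref{sec:together} proves Theorem \ref{thm:gauss} and Corollary \ref{cor:cluster}.

\section{Preliminaries}\label{sec:prelim}

For a random variable $S$ with finitely many values, $L^2(S)$ is the space of real functions on its support, with inner product $\ip{f}{g}=\E[f(S)g(S)]$. The constant function is $\one$. The symbol $\norm{\cdot}$ denotes this norm, the Euclidean norm on coefficient vectors, or the operator norm. A star denotes the adjoint.

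\subsection{Sources}

\begin{definition}[Source]
A \emph{source} of rank $k$ and length $N$ consists of finitely valued random variables $S_0,o_1,S_1,\dots,o_N,S_N$, with $o_j\in\Sigma$, and subspaces $V_j\subseteq L^2(S_j)$ of dimension at most $k$, such that:
\begin{itemize}
\item Given $S_j$, the variables listed before it are independent of those listed after it.
\item We have $\one\in V_0$, and for each $o\in\Sigma$ the operator
\[
(A_ov)(s)=\E\big[v(S_{j-1})\,1\{o_j=o\}\mid S_j=s\big]
\]
maps $V_{j-1}$ to $V_j$.
\end{itemize}
\end{definition}

We regard $A_o$ as an operator between these subspaces, and leave its level $j$ implicit. For a word $u$, we write $A_u$ for the product which applies the letters of $u$ in order. We write $P$ for the law of $o_1\cdots o_N$ and of its prefixes. The \emph{likelihood} of $w\in\Sigma^j$ is the function
\[
\ell(w)(s)=\Pr[o_1\cdots o_j=w\mid S_j=s].
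\]
Conditional independence gives $\ell(wo)=A_o\ell(w)$. Hence $\ell(w)\in V_j$, and $P(w)=\ip{\one}{\ell(w)}$. By Jensen's inequality,
\begin{equation}\label{eq:contract}
\norm{A_o}\le1\qquad\text{and}\qquad\sum_o|\ip{\one}{A_ov}|\le\norm{v}.
\end{equation}
The next bound does not depend on the length of the words.

\begin{claim}\label{claim:sum}
For $i\le j$, the operators $A_u:V_i\to V_j$ satisfy $\sum_{u\in\Sigma^{j-i}}\norm{A_u}\le k^2$.
\end{claim}
\begin{proof}
For unit vectors $f\in V_i$ and $g\in V_j$ we have $\ip{g}{A_uf}=\E[f(S_i)g(S_j)1\{o_{i+1}\cdots o_j=u\}]$. Therefore $\sum_u|\ip{g}{A_uf}|\le\E|f(S_i)g(S_j)|\le1$. In orthonormal bases, $\norm{A_u}$ is at most the sum of the absolute values of its at most $k^2$ entries.
\end{proof}

\subsection{Tests and Twins}

\begin{definition}[Test]
A \emph{test at level $j$} is a randomized algorithm $\psi:\Sigma^j\to[-1,1]$. Its \emph{response} is
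\[
h_\psi=\sum_{w\in\Sigma^j}\E[\psi(w)]\,\ell(w)\in V_j .
\]
\end{definition}

Thus $h_\psi(s)$ is the expected output given $S_j=s$, and $\norm{h_\psi}\le1$. The vector $A_oh_\psi$ is also a response. It belongs to the test at level $j+1$ which runs $\psi$ if the last symbol is $o$, and otherwise outputs $0$.

\begin{definition}[Twins]
\emph{Twins at level $j$} are two copies $w,w'$ of $o_1\cdots o_j$ which are independent given a common $S_j$. A \emph{twin oracle} of tolerance $\tau$ takes two tests $\psi,\psi'$ at the same level and returns $\ip{h_\psi}{h_{\psi'}}$ to within $\tau$.
\end{definition}

Since $\E[\psi(w)\psi'(w')]=\ip{h_\psi}{h_{\psi'}}$, we can simulate a twin oracle by averaging over fresh twins.

\subsection{Basic Observations}

We need two standard facts about Gaussians.

\begin{fact}\label{fact:split}
Let $x\sim\cN(\mu,I)$, and let $g_1,\dots,g_4\sim\cN(0,4I)$ be independent, with average $\bar g$. Then the four vectors $x+g_i-\bar g$ are independent samples from $\cN(\mu,4I)$. Also, given the average of several independent samples from $\cN(\mu,4I)$, their joint law does not depend on $\mu$.
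\end{fact}

\begin{claim}\label{claim:round}
Let $\sigma\in\{1,2\}$. From $\poly(k,d,1/\eta)$ samples of a mixture $\sum_s\pi_s\cN(\mu_s,\sigma^2I)$, we can with high probability construct an alphabet $\Sigma$ of size $\poly(k,d,1/\eta)$, a map $\enc:\R\to\Sigma$ and a randomized map $\dec:\Sigma\to\R$ with the following property. If $\mathcal E_s$ is the law obtained by applying $\dec\circ\enc$ to each coordinate of a sample from $\cN(\mu_s,\sigma^2I)$, then $\sum_s\pi_s\TV(\mathcal E_s,\cN(\mu_s,\sigma^2I))\le\eta$.
\end{claim}

We call this a \emph{rounding with error $\eta$}. The proof is in Appendix \ref{app:round}.

\section{Implicit Filtering}\label{sec:filter}

In this section and the next we fix a source, an accuracy $\xi\in(0,1/2)$ and an integer $n\ge1$. Set
\begin{equation}\label{eq:params}
\kappa=\frac{\xi}{|\Sigma|},\qquad\theta=\Big(\frac{\xi}{2Nk^2}\Big)^2,\qquad\zeta=\frac{\xi^3}{2^{12}N^3|\Sigma|^2k^2n},
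\end{equation}
and fix a regularization parameter $0<\lambda\le\theta/2$.

For each $1\le j\le N$ we have a \emph{dictionary}, a possibly empty list of at most $n$ vectors in $V_j$, each of norm at most $1$. We view it as a matrix $H_j$ with these columns. The dictionary $H_0$ has the single column $\one$. The algorithm does not know any of these vectors. It knows only a symmetric \emph{table}, which gives to within $\tau$, for each $j$, all inner products among $\one$, the columns of $H_j$, and the columns of the matrices $A_oH_{j-1}$.

\subsection{The Model}

We define a distribution $Q$ on $\Sigma^N$ one symbol at a time. Let $w=w_1\cdots w_t$, and suppose that the numbers $q_j=Q(w_j\mid w_{<j})$ have been defined for $j\le t$. For $c=(c_1,\dots,c_t)$, with $c_0=1$ held fixed, put
\begin{equation}\label{eq:objective}
r_j=q_j^{-1}A_{w_j}H_{j-1}c_{j-1}-H_jc_j,\qquad R_w(c)=\sum_{j=1}^t\big(\norm{r_j}^2+\lambda\norm{c_j}^2\big).
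\end{equation}
The vector $H_jc_j$ is meant to approximate
\[
b_j=\frac{\ell(w_{\le j})}{Q(w_{\le j})},
\]
which obeys $b_j=q_j^{-1}A_{w_j}b_{j-1}$ exactly. Consequently, the errors $e_j=b_j-H_jc_j$ satisfy
\begin{equation}\label{eq:recursion}
e_0=0,\qquad e_j=q_j^{-1}A_{w_j}e_{j-1}+r_j .
\end{equation}

\begin{algorithm}[H]
\caption{\sc Filter}\label{alg:filter}
\begin{algorithmic}
\State \textbf{Input:} The table, a word $w\in\Sigma^t$, and the numbers $q_1,\dots,q_t$ from the runs on its prefixes
\State Expand $R_w$ as a quadratic in $c$, taking each inner product from the table
\State Let $c(w)$ be the minimizer of this quadratic and $\rho(w)$ its minimum value
\If{$t<N$}
\State For each $o$, let $p(o\mid w)$ be the value of $\ip{\one}{A_oH_tc_t(w)}$ according to the table
\State Normalize the positive part of $p(\cdot\mid w)$ to a distribution $\bar p$ (uniform if that part is zero)
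\State Set $Q(o\mid w)=(1-\xi)\bar p(o)+\kappa$
\EndIf
\end{algorithmic}
\end{algorithm}

The whole sequence $c(w)$ is recomputed for each new symbol. Note that $q_j\ge\kappa$ always, and that $Q$ can be sampled and evaluated in $\poly(N,|\Sigma|,n)$ time.

\begin{claim}\label{claim:numerical}
Let $\tau\le(\lambda\kappa/(Nn))^{C}$ for a large enough absolute constant $C$. Then for every $w$ the minimizer $c(w)$ exists, and
\[
\norm{\nabla R_w(c(w))}\le\lambda,\qquad|R_w(c(w))-\rho(w)|\le\lambda,\qquad\sum_o\big|p(o\mid w)-\ip{\one}{A_oH_tc_t(w)}\big|\le\lambda .
\]
\end{claim}
\begin{proof}
The function $R_w$ is a quadratic in at most $Nn$ variables, and its quadratic part is at least $\lambda I$. Its coefficients are $O(\kappa^{-2})$, and the table changes each by $O(\tau\kappa^{-2})$. So the computed quadratic part is at least $\lambda I/2$, and $\norm{c(w)}=O(\sqrt{Nn}/(\lambda\kappa^2))$. The computed gradient vanishes at $c(w)$. Since $|\Sigma|\le1/\kappa$, each of the three left-hand sides is at most $\tau\cdot\poly(Nn/(\lambda\kappa))$.
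\end{proof}

We always assume that $\tau$ is this small.

\subsection{Accuracy Analysis}

\begin{definition}
A word $w$ is \emph{good} if $\rho(w)\le\theta$, and \emph{bad} otherwise. The model is \emph{sound} if for each $t\le N$ the bad words of length $t$ have $Q$-probability at most $\xi$.
\end{definition}

Soundness can be checked by sampling from $Q$, with no further data. For a good word we have $R_w(c(w))\le2\theta$, so
\begin{equation}\label{eq:good}
\norm{r_j}\le\sqrt{2\theta}\quad\text{for all }j,\qquad\norm{c(w)}\le\lambda^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:accuracy}
If the model is sound, then:
\begin{enumerate}
\item[(a)] For each $t\le N$, $\ \sum_{w\in\Sigma^t\text{ good}}\norm{\ell(w)-Q(w)H_tc_t(w)}\le\xi$.
\item[(b)] $\TV(P,Q)\le4N\xi$.
\item[(c)] The bad words of length $N$ have $P$-probability at most $5N\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:recursion} by $Q(w_{\le j})$ and unrolling it gives
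\[
\ell(w)-Q(w)H_tc_t(w)=Q(w)e_t=\sum_{j=1}^tQ(w_{\le j})\,A_{w_{>j}}r_j .
\]
The residuals $r_j$ depend on all of $w$, but \eqref{eq:good} bounds them uniformly. By Claim \ref{claim:sum}, the sum in (a) is at most
\[
\sqrt{2\theta}\,\sum_{j=1}^t\ \sum_{u\in\Sigma^j}Q(u)\sum_{u'\in\Sigma^{t-j}}\norm{A_{u'}}\le Nk^2\sqrt{2\theta}\le\xi .
\]

For (b), let $\Delta_t=\sum_{w\in\Sigma^t}|P(w)-Q(w)|$. The triangle inequality gives
\[
\Delta_{t+1}\le\Delta_t+\sum_{w\in\Sigma^t}\min(P(w),Q(w))\,\norm{P(\cdot\mid w)-Q(\cdot\mid w)}_1 .
\]
Bad words contribute at most $2\xi$ to the sum. For nonzero nonnegative vectors $a,a'$ we have $\norm{a}_1\cdot\big\lVert a/\norm{a}_1-a'/\norm{a'}_1\big\rVert_1\le2\norm{a-a'}_1$. If $a'=0$, the same bound holds with any distribution in place of $a'/\norm{a'}_1$. We apply this with $a(o)=P(wo)$ and $a'(o)=Q(w)\max(p(o\mid w),0)$. A good word then contributes at most
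\[
2\sum_o|P(wo)-Q(w)p(o\mid w)|+2\xi P(w)\le2\norm{\ell(w)-Q(w)H_tc_t(w)}+2\lambda Q(w)+2\xi P(w),
\]
by \eqref{eq:contract} and Claim \ref{claim:numerical}. Using (a) and $\lambda\le\xi$, we get $\Delta_{t+1}\le\Delta_t+8\xi$. This proves (b), and (c) follows from (b) and soundness.
\end{proof}

\section{Finding New Tests}\label{sec:tests}

We now show that a model which is not sound can be improved. For $v,h\in V_j$, define
\[
\norm{v}_{(j)}^2=\norm{H_j^*v}^2+\lambda\norm{v}^2,\qquad\nov_j(h)=\max_{v\ne0}\frac{\ip{v}{h}}{\norm{v}_{(j)}} .
\]
We call $\nov_j(h)$ the \emph{novelty} of $h$. By the usual ridge regression identity,
\begin{equation}\label{eq:novelty}
\nov_j(h)^2=\ip{h}{(H_jH_j^*+\lambda I)^{-1}h}=\min_c\big(\norm{c}^2+\lambda^{-1}\norm{h-H_jc}^2\big).
\end{equation}
The main result of this section assumes no relation between $P$ and $Q$.

\begin{lemma}\label{lem:progress}
Suppose that the bad words of length $t$ have $Q$-probability at least $\xi/2$. Then with probability at least $1/2$, Algorithm \ref{alg:propose} outputs a test $\psi$, at some level $j$, with $\nov_j(h_\psi)\ge\zeta/\sqrt\lambda$.
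\end{lemma}

\subsection{Dual Vectors}

For a bad word $w\in\Sigma^t$, let $r_1,\dots,r_t$ be the residuals at $c(w)$. Define
\[
v_j(w)=\frac{r_j-q_{j+1}^{-1}A_{w_{j+1}}^*r_{j+1}}{\sqrt{\rho(w)}}\in V_j\qquad(1\le j\le t),
\]
where the second term is omitted for $j=t$.

\begin{claim}\label{claim:dual}
Every bad word satisfies $\norm{v_j(w)}_{(j)}\le4\sqrt\lambda/\kappa$ for all $j$, and $\sum_j\ip{v_j(w)}{b_j(w)}\ge\sqrt\theta/4$.
\end{claim}
\begin{proof}
Write $c=c(w)$, $\rho=\rho(w)$, $R=R_w(c)$ and $y_j=\sqrt\rho\,v_j(w)$. Since $\rho>\theta\ge2\lambda$, Claim \ref{claim:numerical} gives $\lambda\le\rho/2\le R\le3\rho/2$. Differentiating \eqref{eq:objective},
\begin{equation}\label{eq:gradient}
\tfrac12\nabla_{c_j}R_w(c)=\lambda c_j-H_j^*y_j .
\end{equation}
Hence $\norm{H_j^*y_j}\le\lambda\norm{c_j}+\lambda\le2\sqrt{\lambda R}$. Also $\norm{y_j}\le2\sqrt R/\kappa$. Together these give $\norm{y_j}_{(j)}^2\le8\lambda R/\kappa^2\le12\lambda\rho/\kappa^2$, which proves the first bound.

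For the second, split $b_j=e_j+H_jc_j$. Summation by parts and \eqref{eq:recursion} give
\[
\sum_j\ip{y_j}{e_j}=\sum_j\ip{r_j}{e_j-q_j^{-1}A_{w_j}e_{j-1}}=\sum_j\norm{r_j}^2 .
\]
By \eqref{eq:gradient},
\[
\sum_j\ip{y_j}{H_jc_j}=\lambda\norm{c}^2-\tfrac12\ip{\nabla R_w(c)}{c}\ge\lambda\norm{c}^2-\tfrac12\sqrt{\lambda R}.
\]
Adding, we get $\sum_j\ip{y_j}{b_j}\ge R/2\ge\rho/4$. It remains to divide by $\sqrt\rho$.
\end{proof}

We cannot compute $v_j(w)$, but we can compute coordinates for it. By definition it is a linear combination, with known coefficients, of the columns of
\[
A_oH_{j-1},\qquad H_j,\qquad A_o^*A_oH_j,\qquad A_o^*H_{j+1}\qquad(o\in\Sigma),
\]
where the last two occur only for $j<t$. Collect these coefficients, for all $j\le t$, in a vector $z(w)\in\R^D$ with $D=4N|\Sigma|n$. Then $(v_1(w),\dots,v_t(w))$ is the image of $z(w)$ under a linear map which does not depend on $w$.

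\subsection{From Dual Vectors to Tests}

\begin{algorithm}[H]
\caption{\sc Propose Tests}\label{alg:propose}
\begin{algorithmic}
\State \textbf{Input:} The table and a length $t$
\State Draw $m=8D$ independent words $w^1,\dots,w^m\in\Sigma^t$ from $Q$, conditioned on being bad
\State Call a bad word $w$ \emph{covered} if $z(w)=\sum_a\alpha_az(w^a)$ has a solution with $\norm{\alpha}\le1$
\State Let $\alpha(w)$ be the solution of least norm if $w$ is covered, and $0$ for every other word
\For{$a\le m$ and $1\le j\le t$}
\State Define $\psi_{a,j}$: on input $u\in\Sigma^j$, extend $u$ to $w\in\Sigma^t$ by sampling from $Q$, and return $\alpha_a(w)$
\EndFor
\State \textbf{Output:} All the tests $\psi_{a,j}$
\end{algorithmic}
\end{algorithm}

Each test stores a copy of the current table and the vectors $z(w^a)$. It calls no other test, so it runs in $\poly(N,|\Sigma|,n)$ time however the dictionaries were built.

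\begin{claim}\label{claim:cover}
With probability at least $1/2$, the covered words carry at least half of the $Q$-probability of the bad words.
\end{claim}
\begin{proof}
Draw one more bad word $w^0$. Let $Z$ be the matrix with columns $z(w^0),\dots,z(w^m)$, and let $\Pi$ be the orthogonal projection onto its row space. The trace of $\Pi$ is at most $D$, so by exchangeability
\[
\Pr[\Pi_{00}>1/2]\le2D/(m+1)\le1/4 .
\]
Suppose that $\Pi_{00}\le1/2$. Column $0$ of $I-\Pi$ is a vector $y$ with $Zy=0$ and $\norm{y}^2=y_0\ge1/2$. The coefficients $\alpha_a=-y_a/y_0$ express $z(w^0)$ in terms of the other columns, and $\norm{\alpha}^2=1/y_0-1\le1$. So the expected uncovered fraction is at most $1/4$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
The response of $\psi_{a,j}$ is
\[
h_{a,j}=\sum_{u\in\Sigma^j}\ell(u)\sum_{w:\,w_{\le j}=u}\frac{Q(w)}{Q(u)}\,\alpha_a(w)=\sum_{w\in\Sigma^t}Q(w)\,\alpha_a(w)\,b_j(w).
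\]
For a covered word, linearity gives $\sum_a\alpha_a(w)v_j(w^a)=v_j(w)$ for every $j$. So on the event of Claim \ref{claim:cover}, Claim \ref{claim:dual} gives
\[
\sum_{a,j}\ip{v_j(w^a)}{h_{a,j}}=\sum_{w\text{ covered}}Q(w)\sum_j\ip{v_j(w)}{b_j(w)}\ge\frac\xi4\cdot\frac{\sqrt\theta}4 .
\]
The left side has at most $8DN$ terms, and each is at most $(4\sqrt\lambda/\kappa)\,\nov_j(h_{a,j})$. Therefore some response has novelty at least $\xi\kappa\sqrt\theta/(512DN\sqrt\lambda)=\zeta/\sqrt\lambda$.
\end{proof}

\section{Learning from Twins}\label{sec:main}

\begin{theorem}\label{thm:core}
Given a twin oracle of sufficiently small tolerance $1/\poly(k,N,|\Sigma|,1/\xi)$ for a source of rank $k$, Algorithm \ref{alg:learn} with high probability stops in $\poly(k,N,|\Sigma|,1/\xi)$ time and outputs a sound model. Each dictionary consists of the responses of at most $n=O(k\log(kN|\Sigma|/\xi))$ explicit polynomial time tests, and $1/\lambda\le\poly(k,N,|\Sigma|,1/\xi)$.
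\end{theorem}

We set $n=\lceil10k\log_2(2k/\lambda)\rceil$ and choose $\lambda$ so that $\zeta/\sqrt\lambda\ge2$. Since $1/\zeta$ grows only logarithmically with $1/\lambda$, an inverse polynomial $\lambda$ suffices. This choice also ensures that $\lambda\le\theta/2$.

\begin{algorithm}[H]
\caption{\sc Learn from Twins}\label{alg:learn}
\begin{algorithmic}
\State Start with empty dictionaries at levels $1,\dots,N$
\Loop
\State Fill in the table using the twin oracle; this defines $Q$
\State For each $t$, estimate the $Q$-probability of the bad words of length $t$ to within $\xi/8$
\State If all the estimates are at most $3\xi/4$, \textbf{output} the tests and the table, and stop
\State Otherwise, run {\sc Propose Tests} at a length where the estimate is larger
\State Estimate the squared novelty of each proposed test to within $1$
\State If some estimate is at least $2$, add one such test to the dictionary at its level
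\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Every vector in the table is the response of an explicit test, so the oracle can fill in the table. The right side of \eqref{eq:novelty} is the minimum of a strongly convex quadratic whose coefficients come from inner products of responses. As in Claim \ref{claim:numerical}, inverse polynomial tolerance determines it to within $1$.

Assume that all estimates are accurate. If the algorithm stops, the model is sound. If it does not stop in some round, then Lemma \ref{lem:progress} applies. With probability at least $1/2$, some proposed test has squared novelty at least $4$, and a test is added.

Every added response $h$ has $\nov_j(h)^2\ge1$. Adding it multiplies $\det(I+\lambda^{-1}H_jH_j^*)$ by $1+\nov_j(h)^2\ge2$. Since $\dim V_j\le k$, this determinant is at most $(1+m/\lambda)^k$ when $H_j$ has $m$ columns. Hence $2^m\le(1+m/\lambda)^k$, which forces $m<n$. At most $Nn$ tests are ever added, so with high probability there are $O(Nn)$ rounds. A union bound over these rounds justifies the assumption on the estimates.
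\end{proof}

The results for finite alphabets now follow by exhibiting twins.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $N=T$, $o_j=x_j$, $S_j=s_{j+1}$ and $V_j=L^2(S_j)$. This is a source of rank $k$. Given $s_0$, the words $x_{-j}\cdots x_{-1}$ and $x_j\cdots x_1$ are independent. By stationarity, the first has the law of $o_1\cdots o_j$ given $S_j=s_0$. By detailed balance, so does the second. Thus a window provides twins at any level. Apply Theorem \ref{thm:core} and Lemma \ref{lem:accuracy}(b) with $\xi=\eps/(4T)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:predict}]
We first truncate the past, as in \cite{SKLV18}. The conditional mutual informations $I(x_t;x_{\le0}\mid x_1,\dots,x_{t-1})$ are nonincreasing in $t$, by stationarity. Their sum over $1\le t\le T$ is $I(x_1,\dots,x_T;x_{\le0})\le\log k$. By Pinsker's inequality, forgetting $x_{\le0}$ therefore changes the optimal prediction of $x_T$ by at most $\sqrt{\log k/(2T)}\le\eps/2$ on average. Replacing $P_T$ by $Q$ changes it by at most $2\TV(P_T,Q)$ more. Now use Theorem \ref{thm:finite} with accuracy $\eps/4$.
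\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Read the string backwards. Let $o_j=x_{T+1-j}$ and $S_j=(x_1,\dots,x_{T-j})$. All variables listed after $S_j$ are functions of it, so the independence condition holds. Let $V_j$ be the span of the likelihoods of words of length $j$. These spaces are mapped into one another because $A_o\ell(w)=\ell(wo)$, and the rank assumption gives $\dim V_j\le k$. Twins at level $j$ are exactly reversed pairs of completions at time $T-j$. We conclude as in the proof of Theorem \ref{thm:finite}.
\end{proof}

\section{A Smoothing Inequality for Gaussians}\label{sec:ineq}

Let $\gamma_a$ be the density of $\cN(0,aI)$. For a signed measure $\nu=\sum_{i=1}^k\nu_i\delta_{\mu_i}$ on $\R^d$, write $\norm{\nu}_1=\sum_i|\nu_i|$. The next lemma says that doubling the noise variance at worst squares the distance between two mixtures, up to a factor polynomial in $k$.

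\begin{lemma}\label{lem:smoothing}
For every such $\nu$ and every $a>0$, $\ \norm{\nu*\gamma_a}_1^2\le k^3\norm{\nu}_1\norm{\nu*\gamma_{2a}}_1$.
\end{lemma}

By scaling we may take $a=1$. The proof has two steps, each of which uses a kernel of rank at most $k$.

\begin{claim}\label{claim:trace}
We have $\norm{\nu*\gamma_1}_1^2\le k\sum_{i,j}\nu_i\nu_je^{-\norm{\mu_i-\mu_j}^2/4}$.
\end{claim}
\begin{proof}
Let $f_i(x)=\gamma_1(x-\mu_i)^{1/2}$, so that $\int f_if_j=e^{-\norm{\mu_i-\mu_j}^2/8}$. The symmetric kernel $K(x,y)=\sum_i\nu_if_i(x)f_i(y)$ has diagonal $\nu*\gamma_1$. Diagonalize it in the span of the $f_i$, with eigenvalues $\sigma_1,\dots,\sigma_m$, where $m\le k$. Then
\[
\Big(\int|K(x,x)|\,dx\Big)^2\le\Big(\sum_l|\sigma_l|\Big)^2\le k\sum_l\sigma_l^2=k\iint K(x,y)^2\,dx\,dy=k\sum_{i,j}\nu_i\nu_j\Big(\int f_if_j\Big)^2. \qedhere
\]
\end{proof}

\begin{claim}\label{claim:point}
For every $z\in\R^d$, $\ \big|\sum_j\nu_je^{-\norm{\mu_j-z}^2/4}\big|\le k^2\norm{\nu*\gamma_2}_1$.
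\end{claim}
\begin{proof}
Translate so that $z=0$, and let
\[
F(x)=\frac{(\nu*\gamma_2)(x)}{\gamma_2(x)}=\sum_j\nu_je^{\mu_j\cdot x/2-\norm{\mu_j}^2/4}.
\]
We must bound $|F(0)|$. For independent $g,g'\sim\cN(0,I)$, we have $\E|F(g+g')|=\norm{\nu*\gamma_2}_1$. Call this number $\beta$.

Let $W$ be the span of the functions $e^{\mu_j\cdot x/2}$, with the norm $f\mapsto\E|f(g)|$. Auerbach's lemma states that every finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. Let $f_1,\dots,f_m$ be such a basis of $W$. Every translate of $F$ lies in $W$, so for all $x,y$ we can write
\[
F(x+y)=\sum_{l=1}^mf_l(x)u_l(y),\qquad\text{where }|u_l(y)|\le\E|F(g+y)| .
\]
In particular $\E|u_l(-g)|\le\beta$. Now substitute $x=g$ and $y=-g$, and use Cauchy--Schwarz:
\[
|F(0)|^{1/2}\le\sum_l\E\,|f_l(g)u_l(-g)|^{1/2}\le\sum_l\big(\E|f_l(g)|\cdot\E|u_l(-g)|\big)^{1/2}\le k\sqrt\beta. \qedhere
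\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smoothing}]
In Claim \ref{claim:trace}, bound the sum over $j$ by Claim \ref{claim:point} with $z=\mu_i$.
\end{proof}

\section{Cloning a Gaussian Sample}\label{sec:clone}

In this section there is no Markov chain. We fix a mixture, sampled by drawing $s\sim\pi$ and then $x\sim\cN(\mu_s,I)$.

\begin{lemma}\label{lem:clone}
Using $\poly(k,d,1/\eta)$ samples and time, we can with high probability construct a randomized polynomial time map $x\mapsto(\omega,x',x'')$, with $|\omega|\le\poly(k,d,1/\eta)$, which has the following property. For all measurable functions $\Phi_1,\dots,\Phi_k:\R^d\times\R^d\to[-1,1]$,
\[
\big|\E[\omega\,\Phi_s(x',x'')]-\E[\Phi_s(\mu_s+g,\mu_s+g')]\big|\le\eta,
\]
where $g,g'\sim\cN(0,I)$ are independent of each other and of $s$.
\end{lemma}

Call a sample from $\cN(\mu_s,4I)$ a \emph{weak sample}. By Fact \ref{fact:split}, one sample yields four weak samples with the same label. Two ordinary samples can be made from eight weak ones, so our task is to simulate eight from four. We first find tests that span everything visible in a single weak sample. We then show that the same tests suffice for eight.

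For $v\in L^2(\pi)$, let $\nu_v=\sum_s\pi_sv(s)\delta_{\mu_s}$. Note that $\norm{\nu_v}_1\le\norm{v}$.

\subsection{One Weak Sample}

\begin{claim}\label{claim:one}
Let $0<\beta<1/2$. With $\poly(k,d,1/\beta)$ samples and time, we can with high probability find $B\le\poly(k,d,1/\beta)$ and randomized polynomial time functions $\psi_1,\dots,\psi_n:\R^d\to[-1,1]$, where $n=O(k\log(kd/\beta))$, such that the following holds. If $H$ has columns $h_a(s)=\E_{y\sim\cN(\mu_s,4I)}\psi_a(y)$, then
\[
\norm{\nu_v*\gamma_4}_1\le B\norm{H^*v}+\beta\norm{v}\qquad\text{for all }v\in L^2(\pi).
\]
\end{claim}
\begin{proof}
Take a rounding with error $\beta^2/16$ for weak samples. The $d$ rounded coordinates of a weak sample form a source with $S_j=s$ and $V_j=L^2(\pi)$. Two weak samples with the same label provide twins. Run Theorem \ref{thm:core} with $\xi=\beta^2/(80d)$. Let the $\psi_a$ be its tests at level $d$, composed with $\enc$, and let $B=\lambda^{-1/2}$.

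Fix $v$. Let $\phi$ be the sign of $\nu_v*\gamma_4$ and let $f(s)=\E_{y\sim\cN(\mu_s,4I)}\phi(y)$, so that $\norm{\nu_v*\gamma_4}_1=\ip{v}{f}$. By the rounding guarantee, the test $\psi=\phi\circ\dec$ satisfies $\norm{f-h_\psi}\le\beta/2$. Put
\[
c=\sum_{w\in\Sigma^d\text{ good}}\E[\psi(w)]\,Q(w)\,c_d(w).
\]
Then $\norm{c}\le B$ by \eqref{eq:good}. The function $\sum_{w\text{ bad}}\ell(w)$ takes values in $[0,1]$, and has mean at most $5d\xi$ by Lemma \ref{lem:accuracy}(c). With Lemma \ref{lem:accuracy}(a), this gives $\norm{h_\psi-Hc}\le\xi+\sqrt{5d\xi}\le\beta/2$. Hence $\ip{v}{f}\le\ip{H^*v}{c}+\beta\norm{v}$.
\end{proof}

\subsection{Eight Weak Samples}

\begin{claim}\label{claim:eight}
Let $H$ be as in Claim \ref{claim:one}. Let $h(s)$ be the expectation of a $[-1,1]$-valued function of eight independent weak samples with label $s$. Then for all $v$,
\[
\ip{v}{h}\le(B/\beta)\norm{H^*v}+2k^3\beta^{1/8}\norm{v}.
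\]
\end{claim}
\begin{proof}
By Fact \ref{fact:split} we may assume that the function depends only on the average of the samples, whose law is $\cN(\mu_s,I/2)$. So $\ip{v}{h}\le\norm{\nu_v*\gamma_{1/2}}_1$. For $v\ne0$, put $m_a=\norm{\nu_v*\gamma_a}_1/(k^3\norm{v})$. Lemma \ref{lem:smoothing} gives $m_a^2\le m_{2a}$, and therefore
\[
m_{1/2}\le m_4^{1/8}\le\beta^{1/8}(1+m_4/\beta).
\]
Substituting the bound of Claim \ref{claim:one} for $m_4$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clone}]
Take a rounding for weak samples with error $\eta/32$ and alphabet $\Sigma$. Consider the source of length $N=8d$ formed by the rounded coordinates of eight weak samples with a common label, again with $S_j=s$ and $V_j=L^2(\pi)$. We cannot sample from this source, but we will run the filter on it. Set $\xi=\eta/(12N)$.

At every level $j\ge1$ we use the same dictionary $H_j=H$, given by Claim \ref{claim:one}. Let $\zeta$ be as in \eqref{eq:params}. It depends on $\beta$ only through $n$, which is logarithmic in $1/\beta$. So we can choose an inverse polynomial $\beta$ with $2k^3\beta^{1/8}\le\zeta/3$. This fixes $B$. We then choose an inverse polynomial $\lambda\le\theta/2$ with $B/\beta\le\zeta/(3\sqrt\lambda)$.

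We can estimate the table. Indeed, $A_o$ multiplies by the probability, given $s$, that a certain coordinate of a weak sample rounds to $o$. So each vector in the table is the conditional expectation of an explicit bounded function of at most two weak samples. An inner product of two such vectors is the expectation of a bounded function of four, and four are available.

By Claim \ref{claim:eight}, every test at every level has novelty at most
\[
B/\beta+2k^3\beta^{1/8}/\sqrt\lambda<\zeta/\sqrt\lambda .
\]
The conclusion of Lemma \ref{lem:progress} is therefore impossible, and the model is sound.

The cloning map is as follows. Given $x$, add independent $\cN(0,3I)$ noise to obtain a weak sample $y$. Independently draw $w\sim Q$. Let $\omega=\sum_ac_N(w)_a\,\psi_a(y)$ if $w$ is good, and let $\omega=0$ otherwise. By \eqref{eq:good}, $|\omega|\le\sqrt{n/\lambda}$. Decode $w$ into eight vectors, and let $x'$ and $x''$ be the averages of the first four and the last four.

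For good $w$, the expectation given $s$ of $\omega$ times the indicator of drawing $w$ is $Q(w)(Hc_N(w))(s)$. By Lemma \ref{lem:accuracy}(a) and (c),
\[
\E_{s\sim\pi}\sum_{w\in\Sigma^N}\big|\ell(w)(s)-1\{w\text{ good}\}\,Q(w)(Hc_N(w))(s)\big|\le6N\xi=\eta/2 .
\]
So at a cost of $\eta/2$, we may replace the weighted draw of $w$ by eight true rounded weak samples with label $s$. Undoing the rounding costs at most $2\cdot8\cdot\eta/32=\eta/2$ more. After that, $x'$ and $x''$ are independent samples from $\cN(\mu_s,I)$.
\end{proof}

\section{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Each observation has the law $\sum_s\pi_s\cN(\mu_s,I)$. Take a rounding for this mixture with error $\eps/(2T)$. Define a source of length $N=dT$ by setting $S_0=s_1$ and
\[
o_j=\enc(x_{t,i}),\qquad S_j=s_t\qquad\text{for }j=(t-1)d+i,\quad1\le i\le d,
\]
with $V_j=L^2(S_j)$. The independence condition holds because the coordinates of $x_t$ are independent given $s_t$. The rank is $k$.

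We simulate a twin oracle of tolerance $\tau$ using Lemma \ref{lem:clone} with $\eta=\tau/2$. Consider tests $\psi,\psi'$ at level $j=(t-1)d+i$. Draw a window and apply the cloning map to $x_0$, obtaining $(\omega,x',x'')$. Let $w$ and $w'$ be the first $j$ rounded coordinates of
\[
(x_{-(t-1)},\dots,x_{-1},x')\qquad\text{and}\qquad(x_{t-1},\dots,x_1,x''),
\]
respectively. Given $s_0$, the other observations are independent of $x_0$. Averaging over them therefore gives
\[
\E[\omega\,\psi(w)\psi'(w')]=\E[\omega\,\Phi_{s_0}(x',x'')]
\]
for certain functions $\Phi_s$ bounded by $1$. If $x'$ and $x''$ were independent emissions from $s_0$, then $w$ and $w'$ would be twins, by detailed balance. So Lemma \ref{lem:clone} shows that this expectation is within $\tau/2$ of $\ip{h_\psi}{h_{\psi'}}$. Since $\omega$ is polynomially bounded, polynomially many fresh windows estimate it to within $\tau/2$.

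Theorem \ref{thm:core} and Lemma \ref{lem:accuracy}(b), with $\xi=\eps/(8N)$, now give a model $Q$ within $\eps/2$ of the law of the rounded observations. We output the law of $\dec(w)$ for $w\sim Q$. Conditioning on the hidden path shows that rounding and decoding all $T$ observations changes their law by at most $\eps/2$. The decoder in Appendix \ref{app:round} sends distinct symbols to uniform distributions on disjoint intervals, so the output density can be computed from $Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cluster}]
Run the same algorithm with total rounding error $\eps'=\eps\pi_{\min}/64$ and a sufficiently small inverse polynomial $\xi$. For a rounded sequence $w$, let $b(w)=\ell(w)/P(w)$. Then $b(w)(s)=\Pr[s_T=s\mid w]/\pi_s$, and $\norm{b(w)}\le\pi_{\min}^{-1/2}$. For two sequences, consider
\[
L=\ip{b(w)}{b(w')}=\sum_s\frac{\Pr[s\mid w]\Pr[s\mid w']}{\pi_s}.
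\]

The state $s_T$ can be guessed from $w$ with error at most $\alpha+\eps'$. So the expected posterior mass on the wrong states is
\[
\E\Big[1-\sum_s\Pr[s\mid w]^2\Big]\le2\,\E\big[1-\max_s\Pr[s\mid w]\big]\le2(\alpha+\eps').
\]
Except with probability $32(\alpha+\eps')/\pi_{\min}$, both posteriors put mass at least $1-\pi_{\min}/8$ on their true states. In that case $L\ge3/4$ if the two states are equal, and $L\le1/4$ otherwise.

It remains to estimate $L$. By Lemma \ref{lem:accuracy} and Markov's inequality, with probability $1-O(\sqrt{N\xi})$ a word $w\sim P$ is good and satisfies
\[
\Big|\frac{Q(w)}{P(w)}-1\Big|\le\sqrt{N\xi},\qquad\Big\lVert b(w)-\frac{Q(w)}{P(w)}H_Nc_N(w)\Big\rVert\le\sqrt{N\xi}.
\]
Then $\norm{b(w)-H_Nc_N(w)}=O(\sqrt{N\xi/\pi_{\min}})$. The table gives $\ip{H_Nc_N(w)}{H_Nc_N(w')}$ to within $\tau n/\lambda$. For small enough $\xi$, this number is within $1/5$ of $L$, except with probability $\eps/2$. We declare the states equal if it exceeds $1/2$.
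\end{proof}

\begin{thebibliography}{NWPP13}
\small
\bibitem[Ang87]{Ang87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 1987.
\bibitem[APS11]{APS11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.
\bibitem[BMOS05]{BMOS05} N.~Bshouty, E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning DNF from random walks. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem[DK24]{DK24} I.~Diakonikolas and D.~M.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
\bibitem[FILS78]{FILS78} J.~Fr\"ohlich, R.~Israel, E.~Lieb, and B.~Simon. Phase transitions and reflection positivity I. \emph{Comm. Math. Phys.}, 1978.
\bibitem[GLS25]{GLS25} N.~Golowich, A.~Liu, and A.~Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.
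\bibitem[GMM25]{GMM25} J.~Gaitonde, A.~Moitra, and E.~Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC}, 2025.
\bibitem[HGKD16]{HGKD16} Q.~Huang, R.~Ge, S.~Kakade, and M.~Dahleh. Minimal realization problems for hidden Markov models. \emph{IEEE Trans. Signal Process.}, 2016.
\bibitem[HKZ12]{HKZ12} D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. Syst. Sci.}, 2012.
\bibitem[Jae00]{Jae00} H.~Jaeger. Observable operator models for discrete stochastic time series. \emph{Neural Computation}, 2000.
\bibitem[KKMZ23]{KKMZ23} S.~Kakade, A.~Krishnamurthy, G.~Mahajan, and C.~Zhang. Learning hidden Markov models using conditional samples. \emph{COLT}, 2023.
\bibitem[KMR+94]{KMR94} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
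\bibitem[LL22]{LL22} J.~Li and A.~Liu. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022. arXiv:2112.00706.
\bibitem[LM25]{LM25} A.~Liu and A.~Moitra. Model stealing for any low-rank language model. \emph{STOC}, 2025.
\bibitem[LSS01]{LSS01} M.~Littman, R.~Sutton, and S.~Singh. Predictive representations of state. \emph{NIPS}, 2001.
\bibitem[MR06]{MR06} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.}, 2006.
\bibitem[NWPP13]{NWPP13} F.~No\'e, H.~Wu, J.-H.~Prinz, and N.~Plattner. Projected and hidden Markov models for calculating kinetics and metastable states of complex molecules. \emph{J. Chem. Phys.}, 2013.
\bibitem[RSS14]{RSS14} Y.~Rabani, L.~Schulman, and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. \emph{ITCS}, 2014.
\bibitem[RV17]{RV17} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. \emph{FOCS}, 2017.
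\bibitem[SKLV17]{SKLV17} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Learning overcomplete HMMs. \emph{NIPS}, 2017.
\bibitem[SKLV18]{SKLV18} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem[TH26]{TH26} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
\end{thebibliography}

\appendix
\section{Basic Reductions}\label{app:round}

\begin{proof}[Proof of Claim \ref{claim:round}]
Partition $\R$ into intervals of length $b=\eta/(2d)$. Draw $m$ samples, and keep each interval which contains a coordinate of some sample. Let $\Sigma$ consist of the kept intervals and one extra symbol $\perp$. The map $\enc$ sends a number to its interval if that interval was kept, and to $\perp$ otherwise. The map $\dec$ sends an interval to a uniformly random point in it. It sends $\perp$ to a uniformly random point in one fixed interval that was not kept.

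Averaging a density $f$ over intervals of length $b$ changes it by at most $b\int|f'|$ in $L^1$. For a Gaussian of variance at least $1$, this is at most $b$. The coordinates are independent within each component, so the error of the rounding is at most
\[
\eta/2+\sum_{i=1}^d\Pr[\enc(x_i)=\perp],
\]
where $x$ is a fresh sample from the mixture.

Let $\beta\in(0,1)$. By Chebyshev's inequality, all but $\beta$ of the mass of $x_i$ lies in $K=O(k/(b\sqrt\beta))$ intervals. An interval of mass $p$ is missed with probability at most $(1-p)^m$, and $p(1-p)^m\le1/m$. So the sum above has expectation at most $d(\beta+K/m)$. We take $\beta$ to be a small multiple of $\eta/d$ and $m=\lceil K/\beta\rceil$, and apply Markov's inequality.
\end{proof}

\end{document}
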